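\documentclass[a4paper,10pt]{amsart}

\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ty}{\mathsf{t}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\title[Wiener-It\^o expansions in Banach spaces]{Convergence and summability of Wiener-It\^o expansions in Banach spaces}
\author{Claude}
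\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the Banach spaces $E$ for which the Wiener-It\^o decomposition of $L^2(\Omega;E)$ over an infinite-dimensional Gaussian space is valid. Every element has a norm convergent chaos expansion if and only if $E$ is isomorphic to a Hilbert space. Every element has an expansion which is Riesz summable of some order if and only if the Euclidean distortion of the $n$-dimensional subspaces of $E$ is at most polylogarithmic in $n$. For Abel summability the condition is that this distortion is $n^{o(1)}$. For Banach lattices of type $2$ or cotype $2$ we compute the critical order of Riesz summability. Our main tool is a lower bound for the chaos projections, which is proved with quantum error-correcting codes.
\end{abstract}

\maketitle

\section{Introduction}

Let $(\Omega,\mathcal F,\PP)$ be a probability space whose $\sigma$-field is generated by an infinite sequence of independent standard Gaussian random variables. The theorem of Wiener and It\^o \cite{Nu06} has two parts. It identifies each Gaussian chaos $\HH_m$ with a symmetric tensor power, and it expands each $F\in L^2(\Omega)$ as
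\begin{equation}\label{eq:expansion}
F=\sum_{m\geq0}J_mF,
\end{equation}
where $J_m$ is the orthogonal projection onto $\HH_m$.

Maas \cite{Ma10} extended the first part to random variables with values in an arbitrary Banach space $E$, by identifying the vector-valued chaos $\HH_m(E)$ with a space of symmetric $\gamma$-radonifying operators. Less is known about the second part. By a theorem of Pisier \cite{Pi82}, all $J_m$ are bounded on $L^2(\Omega;E)$ precisely when $E$ is $K$-convex, and their norms then grow at most exponentially. In that case the terms $J_mF$ determine $F$ \cite[Lemma 6.6]{Ma10}, and the Malliavin calculus of \cite{Ma10,PV14} is developed without summing them. In this paper we ask for which $E$ the series \eqref{eq:expansion} converges, or can at least be summed by one of the classical methods, for every $F\in L^2(\Omega;E)$. We restrict ourselves to the exponent $2$, since for $p\neq2$ convergence in $L^p$ fails already for scalar functions \cite{Po48}.

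For trigonometric series and for Walsh-Paley series, convergence in $L^2$ characterises the UMD spaces \cite{HNVW,We93}. For chaos expansions the closest results known to us concern the Ornstein-Uhlenbeck semigroup $P(z)=\sum_m e^{-mz}J_m$. The operator $P(i\pi/2)$ is a copy of the Fourier transform. Kwapie\'n's theorem \cite{Kw72} therefore shows that $E$ is isomorphic to a Hilbert space if \eqref{eq:expansion} always converges \emph{unconditionally}, or if $P$ is bounded on the right half-plane; see van Neerven \cite[Corollary 3.2]{vN26}. This argument takes place in a single Gaussian variable. There the $J_m$ have rank one and are contractive for every $E$, so it gives no information on their norms. Van Neerven also bounds the angle of holomorphy of $P$ from above in terms of the type and cotype indices of $E$ \cite[(1.6)]{vN26}. This rules out \eqref{eq:expansion} unless both indices equal $2$, but many non-Hilbertian spaces remain.

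We answer the question in terms of the numbers $d_n(E)$, the supremum of the Banach-Mazur distances to Euclidean space of the subspaces of $E$ of dimension at most $n$. Theorems \ref{thm:hilbert}, \ref{thm:riesz} and \ref{thm:abel} show that, for an arbitrary Banach space $E$, every $F\in L^2(\Omega;E)$ has a chaos expansion which is
\[
\begin{array}{lcl}
\text{convergent} &\Longleftrightarrow& d_n(E)=O(1),\\[2pt]
\text{Riesz summable of some order} &\Longleftrightarrow& d_n(E)=(\log n)^{O(1)},\\[2pt]
\text{Abel summable} &\Longleftrightarrow& d_n(E)=n^{o(1)}.
\end{array}
\]
The first condition says that $E$ is isomorphic to a Hilbert space. The third says that $E$ has every type $p<2$ and every cotype $q>2$. Its necessity can also be deduced from \cite{vN26}, and our proof of its sufficiency shows that the bound of \cite{vN26} on $L^2(\Omega;E)$ is attained whenever it equals $\pi/2$.

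All three conditions are shown to be necessary by one estimate, Theorem \ref{thm:lower}. If $W_k$ is the orthogonal Walsh matrix of order $2^k$, then, with universal constants $c,K>0$,
\[
\|J_m\|_{\mathcal L(L^2(\Omega;E))}\geq c\,\|W_k\|_{\mathcal L(\ell^2_{2^k}(E))},\qquad m\geq Kk.
\]
It is essential that $c$ does not depend on $k$, since $d_n(E)$ can tend to infinity arbitrarily slowly. The difficulty is that $J_m$ is an average of the operators $e^{im\theta}P(i\theta)$, so that the behaviour at the single time $\theta=\pi/2$ is lost. We need two orthonormal systems, related by $W_k$, each of which remains almost disjointly supported during a time interval of fixed length. They are provided by the quantum error-correcting codes of Calderbank and Shor \cite{CS96} and Steane \cite{St96}. No knowledge of quantum information theory is required to read the proof.

In Section \ref{sec:summability} we obtain upper bounds by averaging over Gaussian fields indexed by finite groups. Let $\alpha(E)$ be the critical order of Riesz summability and put
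\[
\kappa(E):=\limsup_{n\to\infty}\frac{\log d_n(E)}{\log\log n}.
\]
We prove that $\frac12\kappa(E)\leq\alpha(E)\leq2\kappa(E)$ for every $E$. If $E$ has type $2$ or cotype $2$, then $\kappa(E)$ is exactly the exponent of polynomial growth of the norms of the $J_m$ (Theorem \ref{thm:growth}). In Section \ref{sec:lattices} we show that $\alpha(E)=\kappa(E)$ if such a space is also a Banach lattice. Every value in $[0,\infty)$ occurs. In particular there is a UMD space in which all chaos expansions are summable of every positive order, while some of them diverge.

\section{Preliminaries}\label{sec:prel}

Throughout, $E\neq\{0\}$ is a real Banach space. Its complexification $E_\C$ is normed by
\[
\|x+iy\|^2=\frac1\pi\int_0^{2\pi}\|x\cos\theta-y\sin\theta\|^2\,d\theta.
\]
For an operator $A$ between scalar $L^2$-spaces, and in particular for a matrix, $\|A\|_E\in[0,\infty]$ denotes the norm of $A\otimes I$ between the corresponding spaces of $E_\C$-valued functions. If $A$ is real, Fubini's theorem shows that $E$-valued functions give the same norm. The symbols $\lesssim$ and $\eqsim$ hide constants which depend only on the parameters shown as subscripts.

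\subsection{Chaos expansions}\label{subsec:expansions}

We fix an infinite sequence $(\gamma_j)_{j\geq1}$ of independent standard Gaussian random variables generating $\mathcal F$. The space $\calP(E)$ of polynomials in the $\gamma_j$ with coefficients in $E$ is dense in $L^2(\Omega;E)$, and $\HH_m(E)$ is the closure of $\HH_m\otimes E$. We use the same symbol for $\HH_m$ and its complexification.

Let $N=\sum_m mJ_m$ be the number operator. For a scalar sequence $\Psi$ we define $\Psi(N)=\sum_m\Psi(m)J_m$ on polynomials. The operators $P(t)=e^{-tN}$, $t\geq0$, form a $C_0$-semigroup of contractions on $L^2(\Omega;E)$. We put $U(\theta)=e^{i\theta N}$.

The \emph{Riesz means} of order $\alpha\geq0$ of a series $\sum_{m\geq0}F_m$ are
\[
\sigma_R^\alpha=\sum_{m<R}\Big(1-\frac mR\Big)^\alpha F_m,\qquad R>0.
\]
They are the continuous-parameter form of the Ces\`aro means \cite{Ha49}. The series is \emph{Riesz summable of order $\alpha$} to $F$ if $\sigma_R^\alpha\to F$ as $R\to\infty$. It is \emph{Abel summable} to $F$ if $\sum_mr^mF_m$ converges for $0<r<1$ and tends to $F$ as $r\uparrow1$. All limits are taken in $L^2(\Omega;E)$. We set
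\[
S_R^\alpha:=\sum_{m<R}\Big(1-\frac mR\Big)^\alpha J_m,\qquad
\alpha(E):=\inf\Big\{\alpha\geq0:\sup_{R>0}\|S_R^\alpha\|_E<\infty\Big\},
\]
with $\inf\emptyset=\infty$.

A \emph{chaos series} is a series $\sum_mF_m$ with $F_m\in\HH_m(E)$. If it converges to $F$, or is summable to $F$ by one of these methods, then $\ip{F_m,x^*}=J_m\ip{F,x^*}$ for all $x^*\in E^*$. Consequently, if every $F\in L^2(\Omega;E)$ is represented in this way, the maps $F\mapsto F_m$ are linear and have closed graphs. Thus $\|J_m\|_E<\infty$ and $F_m=J_mF$ for all $m$. We will use this without further comment.

The following limitation theorem is classical. We include its short proof.

\begin{lem}\label{lem:limitation}
For every series in a Banach space and every $\alpha\geq0$ we have
\[
\|F_m\|\lesssim_\alpha(m+1)^\alpha\sup_{R>0}\|\sigma_R^\alpha\|.
\]
In particular, $\|J_m\|_E\lesssim_\alpha(m+1)^\alpha\sup_R\|S_R^\alpha\|_E$.
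\end{lem}

\begin{proof}
Take $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$ and an integer $j>\alpha+1$. For a suitable constant multiple $g$ of the function $u\mapsto\int_u^\infty(v-u)^{j-\alpha-2}\varphi^{(j)}(v)\,dv$ we have $\varphi(x)=\int_x^\infty(u-x)^\alpha g(u)\,du$. The function $g$ is locally bounded and vanishes on $[1,\infty)$. Integration by parts gives $g(u)=O(|u|^{-\alpha-2})$ as $u\to-\infty$, so $g\in L^1(\R)$. The estimate follows from
\[
F_m=\sum_{l\geq0}\varphi(l-m)F_l=\int_0^{m+1}g(R-m)R^\alpha\sigma_R^\alpha\,dR.\qedhere
\]
\end{proof}

\subsection{Euclidean distortion}\label{subsec:distortion}

The real and imaginary parts of $n$ vectors in $E_\C$ span a subspace of $E$ of dimension at most $2n$. Hence every complex $n\times n$ matrix $A$ satisfies
\begin{equation}\label{eq:matrix}
\|A\|_E\leq d_{2n}(E)\,\|A\|_{\mathcal L(\ell^2_n)}.
\end{equation}
Let $\ty_n(E)$ and $\co_n(E)$ be the least constants such that, for independent random signs $\epsilon_j$ and all $x_1,\dots,x_n\in E$,
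\[
\co_n(E)^{-2}\sum_{j=1}^n\|x_j\|^2\leq\E\Big\|\sum_{j=1}^n\epsilon_jx_j\Big\|^2\leq\ty_n(E)^2\sum_{j=1}^n\|x_j\|^2.
\]
By Kwapie\'n's theorem \cite{Kw72}, the distance of a space to a Hilbert space is at most the product of its Gaussian type $2$ and cotype $2$ constants. Tomczak-Jaegermann \cite{TJ79} proved that in dimension $n$ these constants can be computed with $n$ vectors, up to a universal factor. It follows that
\begin{equation}\label{eq:KTJ}
\max\{\ty_n(E),\co_n(E)\}\leq d_n(E)\lesssim\ty_n(E)\,\co_n(E).
\end{equation}
A standard consequence is that $d_n(E)=n^{o(1)}$ if and only if $E$ has type $p$ for all $p<2$ and cotype $q$ for all $q>2$.

Let $\FF$ be the field with two elements. The Walsh matrix $W_k$ has entries $w_{ab}=2^{-k/2}(-1)^{a\cdot b}$, where $a,b\in\FF^k$. It is symmetric and $W_k^2=I$. Applying $W_k$ to $(\epsilon_ax_a)_a$ and averaging over the signs, we find
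\begin{equation}\label{eq:walsh}
\max\{\ty_{2^k}(E),\co_{2^k}(E)\}\leq\|W_k\|_E.
\end{equation}

\section{The Wiener-It\^o decomposition in Banach spaces}\label{sec:decomposition}

In this section we bound $\|J_m\|_E$ from below by $\|W_k\|_E$. All scalar functions are complex-valued. For a family $(h_a)_{a\in\FF^k}$ in $L^2(\Omega)$ we write
\[
\av{h_a}:=\Big(2^{-k}\sum_{a\in\FF^k}\|h_a\|_2^2\Big)^{1/2}.
\]
This quantity does not change when $W_k$ is applied to the family.

Our first lemma shows that it suffices to find a matrix which is correlated with $W_k$. It will allow us to measure all errors in scalar $L^2$-norms.

\begin{lem}\label{lem:twirl}
Let $M=(M_{ba})_{a,b\in\FF^k}$ be a complex matrix and let $\lambda=2^{-k}\sum_{a,b}w_{ab}M_{ba}$. Then $|\lambda|\,\|W_k\|_E\leq\|M\|_E$.
\end{lem}

\begin{proof}
For $u,v\in\FF^k$ consider the matrix with entries
\[
(-1)^{a\cdot v+u\cdot b+u\cdot v}M_{b+v,a+u}=2^k\,w_{ab}\,w_{a+u,b+v}\,M_{b+v,a+u}.
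\]
It arises from $M$ by permutations and sign changes of rows and columns, so it has the same norm $\|\cdot\|_E$. Its average over $u$ and $v$ is $\lambda W_k$.
\end{proof}

Next we construct the two orthonormal systems. Put
\[
\Delta:=[-\tfrac1{10},\tfrac1{10}],\qquad\Delta':=\Delta-\tfrac\pi2,\qquad\tau:=\frac{|\Delta|}{2\pi}=\frac1{10\pi}.
\]
We use a random Calderbank-Shor-Steane code \cite{CS96,St96}, averaged over its cosets as in the work of Shor and Preskill \cite{SP00}. Such codes tolerate independent errors at any rate below about $11\%$. Reading a bit from the sign of a Gaussian variable will produce errors at a rate of just over $10\%$.

\begin{lem}\label{lem:code}
For every $\eps>0$ there is $k_0$ with the following property. Let $k\geq k_0$, $n=51k$ and $\nu=\lfloor n/2\rfloor$. There exist orthonormal polynomials $(f_a)_{a\in\FF^k}$ of degree at most $n$ in $\gamma_1,\dots,\gamma_n$, and two families $(A_a)$ and $(B_b)$, each consisting of pairwise disjoint events in $\sigma(\gamma_1,\dots,\gamma_n)$, such that with $g_b:=\sum_aw_{ab}f_a$ we have
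\begin{enumerate}[(i)]
\item $\displaystyle\frac1{|\Delta|}\int_\Delta\av{\one_{A_a^c}U(\theta)f_a}^2\,d\theta\leq\eps^2$;
\item $\displaystyle\frac1{|\Delta'|}\int_{\Delta'}\av{\one_{B_b^c}U(\theta)g_b}^2\,d\theta\leq\eps^2$;
\item $\av{(N-\nu)f_a}^2=\av{(N-\nu)g_b}^2\leq n$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: two product bases.} For a single Gaussian variable $\gamma$ consider the orthonormal pair
\[
\xi_0=\frac{1+\gamma}{\sqrt2},\qquad\xi_1=-i\,\frac{1-\gamma}{\sqrt2},
\]
and its Walsh transform
\[
\eta_0=\frac{\xi_0+\xi_1}{\sqrt2}=\frac{1-i}2(1+i\gamma),\qquad
\eta_1=\frac{\xi_0-\xi_1}{\sqrt2}=\frac{1+i}2(1-i\gamma).
\]
For $u\in\FF$ we have
\[
|U(\theta)\xi_u|^2=|U(\theta-\tfrac\pi2)\eta_u|^2=\tfrac12(1+\gamma^2)+(-1)^u\gamma\cos\theta.
\]
Under the probability measure with this density, the bit $\one_{\{\gamma<0\}}$ differs from $u$ with probability
\[
p_\theta=\frac12-\frac{\cos\theta}{\sqrt{2\pi}},
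\]
and $p_\theta<0.104$ for $\theta\in\Delta$.

For $u\in\FF^n$ put $\xi_u=\prod_j\xi_{u_j}(\gamma_j)$ and $\eta_u=\prod_j\eta_{u_j}(\gamma_j)$. Both systems are orthonormal bases of the span $V$ of the monomials $\prod_{j\in S}\gamma_j$, $S\subset\{1,\dots,n\}$, and
\begin{equation}\label{eq:etaxi}
\eta_v=2^{-n/2}\sum_{u\in\FF^n}(-1)^{u\cdot v}\xi_u.
\end{equation}
Let $y=(\one_{\{\gamma_j<0\}})_{j\leq n}\in\FF^n$. Under the density $|U(\theta)\xi_u|^2=|U(\theta-\frac\pi2)\eta_u|^2$ we have $y=u+e$, where the coordinates of $e$ are independent and equal to $1$ with probability $p_\theta$.

\emph{Step 2: the code.} Let $r=25k$ and write $\FF^n=\FF^k\times\FF^r\times\FF^r$. Choose $Q\in GL_n(\FF)$ and $s,s'\in\FF^r$ independently and uniformly at random. The inverse transpose $Q'$ of $Q$ is also uniformly distributed. Define
\[
f_a=2^{-r/2}\sum_{z\in\FF^r}(-1)^{s'\cdot z}\,\xi_{Q(a,s,z)}.
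\]
By \eqref{eq:etaxi} we have $\eta_{Q'v}=2^{-n/2}\sum_u(-1)^{u\cdot v}\xi_{Qu}$. Summing over the middle component of $v$ we obtain
\begin{equation}\label{eq:gb}
g_b=2^{-r/2}\sum_{z\in\FF^r}(-1)^{s\cdot z}\,\eta_{Q'(b,z,s')}.
\end{equation}
Let $\mathcal B\subset\FF^n$ be the set of vectors with at most $0.105\,n$ non-zero coordinates. The binary entropy of $0.105$ is less than $0.485$, so $|\mathcal B|\leq2^{0.485n}$. Let $A_a$ be the event that $a$ is the one and only index for which
\[
y\in Q(\{a\}\times\{s\}\times\FF^r)+\mathcal B.
\]
Let $B_b$ be the event that $b$ is the one and only index for which $y\in Q'(\{b\}\times\FF^r\times\{s'\})+\mathcal B$. Each of the two families is disjoint.

\emph{Step 3: the estimates.} Fix $a$ and $\theta\in\Delta$. The event $A_a$ does not depend on $s'$, and the average of $|U(\theta)f_a|^2$ over $s'$ equals $2^{-r}\sum_z|U(\theta)\xi_{Q(a,s,z)}|^2$. By Step 1, the mean of $\|\one_{A_a^c}U(\theta)f_a\|_2^2$ over $(Q,s,s')$ is therefore the probability that $A_a$ fails when $y=Q(a,s,z)+e$, where $z$ is uniform and $Q,s,z,e$ are independent.

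If $A_a$ fails, then either $e\notin\mathcal B$, or there is $e'\in\mathcal B\setminus\{e\}$ such that
\[
e+e'\in Q(\FF^k\times\{0\}\times\FF^r).
\]
A fixed non-zero vector lies in this random subspace with probability $(2^{n-r}-1)/(2^n-1)\leq2^{-r}$. Since $r>0.49\,n$, the probability of failure is at most
\[
\PP(e\notin\mathcal B)+2^{-r}|\mathcal B|\leq\PP(e\notin\mathcal B)+2^{-0.005n}.
\]
By Chebyshev's inequality this tends to $0$ as $k\to\infty$, uniformly in $a$ and $\theta\in\Delta$. Hence the mean of the left-hand side of (i) tends to $0$. The same holds for (ii), by \eqref{eq:gb} and the same argument with the roles of $s$ and $s'$ exchanged.

For fixed $Q$, the functions $f_a$ obtained from all triples $(a,s,s')$ form an orthonormal basis of $V$. The mean of the quantity in (iii) is thus the normalised trace of $(N-\nu)^2$ on $V$, which is
\[
2^{-n}\sum_S(|S|-\nu)^2\leq\frac{n+1}4\leq\frac n3.
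\]
By Markov's inequality, (i)--(iii) hold simultaneously with positive probability when $k$ is large.
\end{proof}

The polynomials $f_a$ do not lie in a single chaos. We correct this with two further variables, whose polar angle will play the role of the time $\theta$. In physics this device is known as a phase reference; cf.\ \cite{AS67}. Write
\[
Z=\frac{\gamma_{n+1}+i\gamma_{n+2}}{\sqrt2}=|Z|e^{i\Theta},\qquad\phi_l=\frac{\overline Z^{\,l}}{\sqrt{l!}}=|\phi_l|e^{-il\Theta}.
\]
Then $\phi_l$ is a unit vector in $\HH_l$. The angle $\Theta$ is uniform on $\T=\R/2\pi\mathbb Z$ and independent of $(|Z|,\gamma_1,\dots,\gamma_n)$. For $m\geq n$ and a polynomial $f$ of degree at most $n$ in $\gamma_1,\dots,\gamma_n$ we put
\[
\Lambda_mf:=\sum_{j=0}^n(J_jf)\,\phi_{m-j}.
\]
The map $\Lambda_m$ is a linear isometry with values in $\HH_m$.

\begin{lem}\label{lem:clock}
Let $0\leq\nu\leq n\leq m$ be integers and let $f$ be as above.
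\begin{enumerate}[(i)]
\item We have
\[
\big\|\Lambda_mf-e^{-im\Theta}|\phi_{m-\nu}|\,U(\Theta)f\big\|_2\leq\frac{\|(N-\nu)f\|_2}{\sqrt{m-n+1}}.
\]
\item There is a universal sequence $\omega_l\downarrow0$ such that for $D\in\{\Delta,\Delta'\}$,
\[
\|J_m(\one_D(\Theta)\Lambda_mf)-\tau\Lambda_mf\|_2\leq\omega_{m-n}\|f\|_2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
By log-convexity, $\Gamma(l+1)^2\leq\Gamma(l+\frac12)\Gamma(l+\frac32)$. Hence
\[
\E|\phi_l\phi_{l+1}|\geq\big(\E|\phi_l\phi_{l+1}|\big)^2=\frac{\Gamma(l+\frac32)^2}{l!\,(l+1)!}\geq\frac{l+\frac12}{l+1},
\]
so that $\||\phi_l|-|\phi_{l+1}|\|_2^2\leq(l+1)^{-1}$. By the triangle inequality,
\begin{equation}\label{eq:radial}
\big\||\phi_l|-|\phi_{l'}|\big\|_2\leq\frac{|l-l'|}{\sqrt{\min\{l,l'\}+1}}.
\end{equation}
The difference in (i) equals $e^{-im\Theta}\sum_je^{ij\Theta}(J_jf)(|\phi_{m-j}|-|\phi_{m-\nu}|)$. Its terms are orthogonal, so (i) follows from \eqref{eq:radial}.

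For (ii) we claim that $\|J_l(\chi(\Theta)\phi_l)\|_2\to0$ as $l\to\infty$ for every $\chi\in L^2(\T)$ with mean zero. The maps $\chi\mapsto J_l(\chi(\Theta)\phi_l)$ are contractions when $\T$ carries normalised measure, so it suffices to take $\chi(\theta)=e^{ij\theta}$ with $j\neq0$. In that case $\|\chi(\Theta)\phi_l-\phi_{l-j}\|_2\to0$ by \eqref{eq:radial}, and $J_l\phi_{l-j}=0$. This proves the claim. We apply it to $\chi=\one_D-\tau$ and use the orthogonal expansion
\[
J_m(\chi(\Theta)\Lambda_mf)=\sum_{j=0}^n(J_jf)\,J_{m-j}(\chi(\Theta)\phi_{m-j}).\qedhere
\]
\end{proof}

We can now prove the main estimate of the paper.

\begin{thm}\label{thm:lower}
There are a constant $c>0$ and an integer $K$ such that for every Banach space $E\neq\{0\}$, every $k\geq1$ and every $m\geq Kk$,
\[
\|J_m\|_E\geq c\,\|W_k\|_E.
\]
Consequently $d_{2^k}(E)\lesssim\|J_m\|_E^2$. If $E$ has type $2$ or cotype $2$, then $d_{2^k}(E)\lesssim_E\|J_m\|_E$.
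\end{thm}

\begin{proof}
Apply Lemma \ref{lem:code} with $\eps=\tau^2/12$. Since $\|W_k\|_E\leq2^{k/2}$ and $\|J_m\|_E\geq1$, we may assume that $k\geq k_0$. Choose $K\geq51$ so large that $m\geq Kk$ implies
\[
\frac n{m-n+1}\leq\eps^2\qquad\text{and}\qquad\omega_{m-n}\leq\eps.
\]
Put $F_a=\Lambda_mf_a$ and $G_b=\Lambda_mg_b$. These are orthonormal systems in $\HH_m$ with $F_a=\sum_bw_{ab}G_b$. We truncate them by setting
\[
F_a^\circ=\one_{A_a}\one_\Delta(\Theta)F_a,\qquad G_b^\circ=\one_{B_b}\one_{\Delta'}(\Theta)G_b.
\]
Each of the truncated systems consists of disjointly supported functions of norm at most $1$. Therefore $(x_a)\mapsto\sum_aF_a^\circ x_a$ is a contraction from $\ell^2_{2^k}(E_\C)$ to $L^2(\Omega;E_\C)$. By the Cauchy-Schwarz inequality on each $B_b$, the map $F\mapsto(\E(\overline{G_b^\circ}F))_b$ is a contraction in the opposite direction. It follows that the matrix
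\[
M_{ba}:=\ip{J_mF_a^\circ,G_b^\circ}_{L^2}=\ip{J_mF_a^\circ,J_mG_b^\circ}_{L^2}
\]
satisfies $\|M\|_E\leq\|J_m\|_E$.

By Lemma \ref{lem:clock}(i), independence, and Lemma \ref{lem:code}(i) and (iii),
\[
\av{F_a^\circ-\one_\Delta(\Theta)F_a}
\leq\Big(\frac1{2\pi}\int_\Delta\av{\one_{A_a^c}U(\theta)f_a}^2\,d\theta\Big)^{1/2}+\frac{\av{(N-\nu)f_a}}{\sqrt{m-n+1}}\leq2\eps.
\]
Together with Lemma \ref{lem:clock}(ii) this gives $\av{J_mF_a^\circ-\tau F_a}\leq3\eps$. In the same way $\av{J_mG_b^\circ-\tau G_b}\leq3\eps$. The functions $F_a':=\sum_bw_{ab}J_mG_b^\circ$ therefore satisfy $\av{F_a'-\tau F_a}\leq3\eps$ and $\av{F_a'}\leq1$. The number $\lambda$ of Lemma \ref{lem:twirl} equals
\[
\lambda=2^{-k}\sum_a\ip{J_mF_a^\circ,F_a'}_{L^2},
\]
and we conclude that $|\lambda-\tau^2|\leq6\eps=\tau^2/2$. Hence
\[
\tfrac12\tau^2\|W_k\|_E\leq\|M\|_E\leq\|J_m\|_E.
\]
The remaining assertions follow from \eqref{eq:KTJ} and \eqref{eq:walsh}.
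\end{proof}

\begin{thm}\label{thm:hilbert}
For a Banach space $E$ the following are equivalent:
\begin{enumerate}[(i)]
\item every $F\in L^2(\Omega;E)$ is the sum of a convergent chaos series;
\item $\sup_m\|J_m\|_E<\infty$;
\item $\liminf_m\|J_m\|_E<\infty$;
\item $E$ is isomorphic to a Hilbert space.
\end{enumerate}
\end{thm}

\begin{proof}
Under (i) we have $J_mF\to0$ for every $F$, and (ii) follows from the uniform boundedness principle. Clearly (ii) implies (iii). Under (iii), Theorem \ref{thm:lower} and \eqref{eq:walsh} show that $E$ has type $2$ and cotype $2$, so (iv) follows from Kwapie\'n's theorem. For a Hilbert space $E$ the subspaces $\HH_m(E)$ are orthogonal and have dense span, which gives (i).
\end{proof}

\section{Riesz and Abel summability}\label{sec:summability}

We turn to upper bounds. Pisier's proof \cite{Pi82} that $P$ is holomorphic on $K$-convex spaces proceeds by averaging products of commuting projections. We follow a similar plan with translations of a finite group, which brings in $d_n(E)$ directly.

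\begin{lem}\label{lem:averaging}
Let $Y_1,Y_2,\dots$ be independent, identically distributed random variables with values in $\FF^k$, let $\psi:\FF^k\to\C$, and put $\Psi(l)=\E\psi(Y_1+\dots+Y_l)$ for $l\geq0$. Then
\[
\|\Psi(N)\|_E\leq d_{2^{k+1}}(E)\,\|\psi\|_\infty.
\]
\end{lem}

\begin{proof}
Write $\psi(y)=\sum_ga(g)(-1)^{g\cdot y}$ and $\rho(g)=\E(-1)^{g\cdot Y_1}$, so that $\Psi(l)=\sum_ga(g)\rho(g)^l$ with $0^0=1$. The matrix $A=(a(g+h))_{g,h}$ is diagonalised by $W_k$ and has eigenvalues $\psi(y)$. By \eqref{eq:matrix}, $\|A\|_E\leq d_{2^{k+1}}(E)\|\psi\|_\infty$.

Let $F\in\calP(E_\C)$, regarded as a polynomial on $\R^d$. Take independent standard Gaussian vectors $X^{(y)}$ in $\R^d$ and set
\[
X_g=\sum_{y\in\FF^k}\PP(Y_1=y)^{1/2}(-1)^{g\cdot y}X^{(y)},\qquad g\in\FF^k.
\]
These are standard Gaussian vectors, and $X_g$ and $X_h$ have cross-covariance $\rho(g+h)I$. By Mehler's formula, $\E[F(X_h)\,|\,X_g]=\sum_l\rho(g+h)^l(J_lF)(X_g)$. Hence
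\[
(\Psi(N)F)(X_g)=\E\Big[\sum_ha(g+h)F(X_h)\,\Big|\,X_g\Big].
\]
Using Jensen's inequality and summing over $g$, we obtain
\[
2^k\|\Psi(N)F\|_2^2\leq\E\sum_g\Big\|\sum_ha(g+h)F(X_h)\Big\|^2\leq2^k\|A\|_E^2\|F\|_2^2.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:exp}
For $t>0$, $\xi\in\R$ and every integer $n\geq\max\{1,2|\xi|\}$ we have
\[
\|e^{i\xi P(t)}\|_E\leq\exp\Big(\frac{3\xi^2}{2n}\Big)\,d_{2^{n+1}}(E).
\]
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:averaging} on $\FF^n$. Let the coordinates of $Y_1$ be independent and equal to $1$ with probability $(1-e^{-t})/2$, and let
\[
\psi(y)=\prod_{j=1}^n\Big(1+\frac{i\xi}n(-1)^{y_j}\Big).
\]
Then $\|\psi\|_\infty\leq e^{\xi^2/(2n)}$ and $\Psi(l)=(1+i\xi e^{-tl}/n)^n$. Thus $\Psi(N)=(I+B)^n$ with $B=i\xi P(t)/n$. Since $\|B\|_E\leq|\xi|/n\leq\frac12$, we have
\[
e^{nB}=(I+B)^n\exp\Big(n\sum_{j\geq2}\frac{(-B)^j}j\Big),
\]
and the last factor has norm at most $e^{\xi^2/n}$.
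\end{proof}

\begin{thm}\label{thm:riesz}
For a Banach space $E$ the following are equivalent:
\begin{enumerate}[(i)]
\item every $F\in L^2(\Omega;E)$ is the Riesz sum of a chaos series, of some order which may depend on $F$;
\item $\|J_m\|_E\leq C(m+1)^C$ for some $C$ and all $m$;
\item $\kappa(E)<\infty$.
\end{enumerate}
In this case $S_R^\alpha F\to F$ for all $F\in L^2(\Omega;E)$ and all $\alpha>2\kappa(E)$. For every $E$ we have
\[
\tfrac12\kappa(E)\leq\alpha(E)\leq2\kappa(E).
\]
\end{thm}

\begin{proof}
Assume (i). By Lemma \ref{lem:limitation}, the closed, convex and symmetric sets
\[
\{F:\|J_mF\|_2\leq j(m+1)^j\text{ for all }m\},\qquad j\geq1,
\]
cover $L^2(\Omega;E)$. By Baire's theorem one of them contains a ball around $0$, which gives (ii). Theorem \ref{thm:lower} shows that (ii) implies (iii). Combined with Lemma \ref{lem:limitation}, it also gives $\kappa(E)\leq2\alpha(E)$.

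Assume (iii), and let $\alpha>2\beta>2\kappa(E)$. Proposition \ref{prop:exp} with $n=\lceil1+\xi^2\rceil$ yields
\[
\|e^{i\xi P(t)}\|_E\lesssim_{E,\beta}(1+|\xi|)^{2\beta},\qquad t>0,\ \xi\in\R.
\]
Choose $\chi\in C_c^\infty(0,\infty)$ equal to $1$ on $[e^{-1},1]$, and put $f(s)=\chi(s)(1+\log s)_+^\alpha$. This is the product of $(s-e^{-1})_+^\alpha$ and a test function. Hence $f(s)=\int_\R\widehat f(\xi)e^{i\xi s}\,d\xi$ with $|\widehat f(\xi)|\lesssim_\alpha(1+|\xi|)^{-1-\alpha}$. Since $f(e^{-m/R})=(1-m/R)_+^\alpha$, we have
\[
S_R^\alpha=\int_\R\widehat f(\xi)\,e^{i\xi P(1/R)}\,d\xi
\]
on polynomials, and $\sup_R\|S_R^\alpha\|_E<\infty$. This proves $\alpha(E)\leq2\kappa(E)$. By Lemma \ref{lem:limitation} each $J_m$ is bounded, so the $S_R^\alpha F$ are the Riesz means of the chaos series $\sum_mJ_mF$. They converge to $F$ for $F\in\calP(E)$, and by density for all $F$.
\end{proof}

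With a different choice of $n$, Proposition \ref{prop:exp} also settles Abel summability.

\begin{thm}\label{thm:abel}
For a Banach space $E$ the following are equivalent:
\begin{enumerate}[(i)]
\item every $F\in L^2(\Omega;E)$ is the Abel sum of a chaos series;
\item $\sup_mr^m\|J_m\|_E<\infty$ for every $0<r<1$;
\item $d_n(E)=n^{o(1)}$;
\item on $L^2(\Omega;E_\C)$ the semigroup $P$ has a bounded holomorphic extension to every sector $|\arg z|<\vartheta$ with $\vartheta<\pi/2$.
\end{enumerate}
\end{thm}

\begin{proof}
The uniform boundedness principle shows that (i) implies (ii), and Theorem \ref{thm:lower} shows that (ii) implies (iii).

Assume (iii) and let $0<\eps<\frac12$. Proposition \ref{prop:exp} with $n=\lfloor|\xi|/\eps\rfloor+1$ gives $\|e^{i\xi P(t)}\|_E\lesssim_{E,\eps}e^{2\eps|\xi|}$. Taking Laplace transforms in $\xi$ over the two half-lines, we see that $\zeta-P(t)$ is invertible for $|\operatorname{Im}\zeta|\geq3\eps$, with a bound on the inverse which is independent of $\zeta$ and $t$.

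We now argue as in Kato's criterion for holomorphy \cite{Ka70}. For non-real $\lambda$ put $t=1/|\lambda|$. The number $e^{-\lambda t}$ is non-real and depends only on $\arg\lambda$, and
\[
(N-\lambda)\int_0^te^{\lambda s}P(s)\,ds=e^{\lambda t}\big(e^{-\lambda t}-P(t)\big),
\]
where $-N$ now denotes the generator of $P$. The factors on the left commute on the domain of $N$. Hence $\lambda$ belongs to the resolvent set of $N$, and $|\lambda|\,\|(\lambda-N)^{-1}\|_E$ is bounded as long as $\arg\lambda$ stays away from $0$ and $\pm\pi$. Near the negative half-line it is bounded because $P$ is contractive. Thus $N$ is sectorial of angle $0$, which is equivalent to (iv) \cite[Section II.4]{EN00}.

Assume (iv). On polynomials we have $P(z)=\sum_me^{-mz}J_m$, and therefore
\[
e^{-mt}J_m=\frac1{2\pi}\int_{-\pi}^\pi e^{im\theta}P(t+i\theta)\,d\theta,\qquad t>0.
\]
This gives (ii). Consequently $\sum_mr^mJ_mF$ converges absolutely to $P(-\log r)F$ for $0<r<1$, and (i) follows from the strong continuity of $P$.
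\end{proof}

A second application of Lemma \ref{lem:averaging} shows that, when $\kappa(E)<\infty$, the dimensions occurring in Theorem \ref{thm:lower} are nearly the right ones.

\begin{thm}\label{thm:growth}
If $\kappa(E)<\infty$, there is an integer $C$, depending on $E$, such that
\[
\|J_m\|_E\leq C\,d_{(2m)^{Cm}}(E),\qquad m\geq1.
\]
For every Banach space $E$ of type $2$ or cotype $2$ we have
\[
\limsup_{m\to\infty}\frac{\log\|J_m\|_E}{\log m}=\kappa(E)\leq\alpha(E).
\]
\end{thm}

\begin{proof}
Fix $\alpha>2\kappa(E)$. By Theorem \ref{thm:riesz} and Lemma \ref{lem:limitation}, the operators $S_R^\alpha$ are uniformly bounded and $\|J_l\|_E\lesssim_{E,\alpha}(l+1)^\alpha$. Let $n$ be the least power of $2$ with $n\geq(2m)^{3+\alpha}$, and define $k$ by $2^k=n^{3m}$.

Choose $h_1,\dots,h_n\in\FF^k$ successively in such a way that no $h_j$ is a sum of fewer than $3m$ of its predecessors, the empty sum included. This is possible because at most $n^{3m-1}$ vectors are excluded at each step. Any $3m$ of the $h_j$ are then linearly independent. Let $Y_1$ be uniform on $\{h_1,\dots,h_n\}$, and let $\psi$ be the indicator of the set of sums of exactly $m$ distinct $h_j$.

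If $l<2m$ and $Y_1,\dots,Y_l$ are distinct, then $\psi(Y_1+\dots+Y_l)=\one_{\{l=m\}}$. The errors $e_l:=\Psi(l)-\one_{\{l=m\}}$ therefore satisfy $|e_l|\leq l^2/n$ for $l<2m$. From the identity
\[
2^{-\alpha}J_m=S_{2m}^\alpha\Psi(N)-\sum_{l<2m}\Big(1-\frac l{2m}\Big)^\alpha e_lJ_l
\]
and Lemma \ref{lem:averaging} we obtain
\[
\|J_m\|_E\lesssim_{E,\alpha}d_{2n^{3m}}(E)+\frac{(2m)^{3+\alpha}}n\leq2\,d_{2n^{3m}}(E).
\]
This proves the first assertion, and it shows that the upper limit in the second is at most $\kappa(E)$. For spaces of type $2$ or cotype $2$, Theorem \ref{thm:lower} shows that it is at least $\kappa(E)$. By Lemma \ref{lem:limitation} it is at most $\alpha(E)$.
\end{proof}

\section{The critical index in Banach lattices}\label{sec:lattices}

In this section we compute $\alpha(E)$ for Banach lattices of type $2$ or cotype $2$. For convexity and concavity of lattices we refer to \cite[Sections 1.d and 1.f]{LT79}. We need two theorems of Pisier.

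\begin{enumerate}[(P1)]
\item Let $1<s\leq2$, let $S$ be a compact Hausdorff space, and let $\|\cdot\|_*$ be a norm on $C(S)$ such that $(\sum_j\|f_j\|_*^s)^{1/s}\leq A$ whenever $\sum_j|f_j|\leq1$. Then there is a probability measure $\mu$ on $S$ such that $\|f\|_*\lesssim A\|f\|_{L^1(\mu)}^{1/s}\|f\|_\infty^{1-1/s}$ for all $f$. See \cite{Pi86} or \cite[Chapter 10]{DJT}.
\item Let $2<q<\infty$ and $\frac1q+\frac1{q'}=1$. A complex Banach function space which is $q'$-convex and $q$-concave with constants $1$ is a complex interpolation space $[X_0,X_1]_{2/q}$, where $X_0$ is a Banach function space and $X_1$ is a Hilbert space \cite{Pi79}.
\end{enumerate}

The next lemma is a quantitative form of Maurey's theorem that lattices of finite cotype are $q$-concave for some finite $q$.

\begin{lem}\label{lem:concave}
Let $E$ be a Banach lattice which is $2$-convex with constant $1$, and suppose that $\co_n(E)\lesssim_E(1+\log n)^\beta$ for some $\beta>0$. Let $0<\eps\leq\frac12$ and $2/q=1-\eps$. Then $E$ is $q$-concave with constant at most $C\eps^{-\beta}$, where $C$ does not depend on $\eps$.
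\end{lem}

\begin{proof}
In this proof all constants may depend on $E$ and $\beta$. Let $x_1,\dots,x_l\in E$ be such that $x=(\sum_j|x_j|^q)^{1/q}$ has norm $1$. By Kakutani's theorem we identify the ideal generated by $x$ with a space $C(S)$, with $x$ corresponding to the function $1$. By $2$-convexity, $\|f\|_*:=\||f|^{1/2}\|^2$ is a lattice norm on $C(S)$.

Define $s$ by $1/s=1-\eps/2$, so that $\eps/2\leq s-1\leq1$. Suppose that $\sum_j|f_j|\leq1$, and arrange the numbers $a_j=\|f_j\|_*$ in decreasing order. Since $E$ has finite cotype, the Khintchine-Maurey inequality \cite[Theorem 1.d.6]{LT79} applies and gives
\[
\sum_{j\leq n}a_j\lesssim\co_n(E)^2\Big\|\Big(\sum_{j\leq n}|f_j|\Big)^{1/2}\Big\|^2\lesssim(1+\log n)^{2\beta}.
\]
In particular $a_j\lesssim j^{-1/2}$, and
\[
\sum_ja_j^s\lesssim\sum_ja_jj^{-\eps/4}=\frac\eps4\int_1^\infty\Big(\sum_{j\leq u}a_j\Big)u^{-1-\eps/4}\,du\lesssim\eps^{-2\beta}.
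\]
Thus (P1) applies with $A\lesssim\eps^{-2\beta}$. For $f\geq0$ we use it on each of the slices $\min\{(f-jh)_+,h\}$, $j\geq0$, sum over $j$, and let $h\downarrow0$. With $f^*$ the decreasing rearrangement of $f$ with respect to $\mu$, this gives
\[
\|f\|_*\lesssim A\int_0^\infty\mu(f>\lambda)^{1/s}\,d\lambda=\frac As\int_0^1f^*(t)\,t^{-\eps/2}\,dt\leq2^\eps A\,\|f\|_{L^{q/2}(\mu)}.
\]
The last step is H\"older's inequality with exponents $q/2$ and $1/\eps$. We conclude that
\[
\Big(\sum_j\|x_j\|^q\Big)^{2/q}=\Big(\sum_j\|x_j^2\|_*^{q/2}\Big)^{2/q}\lesssim A\Big(\int_S\sum_j|x_j|^q\,d\mu\Big)^{2/q}=A.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lattice}
If $E$ is a Banach lattice of type $2$ or cotype $2$, then $\alpha(E)=\kappa(E)$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:growth} it remains to show that $\sup_R\|S_R^\alpha\|_E<\infty$ whenever $\alpha>\beta>\kappa(E)$.

If $E$ has type $2$, then it is $2$-convex and $\co_n(E)\leq d_n(E)$. If $E$ has cotype $2$, then it is $2$-concave, so $E^*$ is $2$-convex. In that case $\co_n(E^*)\leq\ty_n(E)\leq d_n(E)$ and $\|S_R^\alpha\|_E\leq\|S_R^\alpha\|_{E^*}$ by duality. After renorming, and passing to the dual in the second case, we may therefore assume that $E$ satisfies the hypotheses of Lemma \ref{lem:concave}. A polynomial takes its values in a separable closed sublattice. Such a sublattice is order continuous and has a weak unit, hence is a Banach function space \cite[Theorem 1.b.14]{LT79}. The constants below do not depend on the sublattice, so we may also assume that $E$ is a function space.

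Let $\eps$ and $q$ be as in Lemma \ref{lem:concave}. There is a $C\eps^{-\beta}$-equivalent lattice norm on $E$ whose $2$-convexity and $q$-concavity constants are both $1$ \cite[Proposition 1.d.8]{LT79}. By (P2), the lattice complexification of $E$ with this norm equals $[X_0,X_1]_{1-\eps}$, where $X_1$ is a Hilbert space. The operator $P(z)$ is contractive on $L^2(\Omega;X_0)$ for $z>0$, and on $L^2(\Omega;X_1)$ for $\operatorname{Re}z>0$. We apply Stein's interpolation theorem to the families $\zeta\mapsto P(te^{i\varphi\zeta})$ on the strip $0\leq\operatorname{Re}\zeta\leq1$, where $t>0$ and $|\varphi|<\pi/2$. Returning to the original norm, we obtain
\[
\|P(z)\|_E\lesssim_{E,\beta}\eps^{-\beta},\qquad|\arg z|<(1-\eps)\frac\pi2.
\]
Taking $\eps$ to be a small multiple of $(1+|u|)^{-1}$, we find that
\[
\|P((1+iu)/R)\|_E\lesssim_{E,\beta}(1+|u|)^\beta,\qquad u\in\R,\ R>0.
\]
By Laplace inversion we have, on polynomials,
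\[
S_R^\alpha=\frac{\Gamma(\alpha+1)}{2\pi}\int_\R\frac{e^{1+iu}}{(1+iu)^{\alpha+1}}\,P\Big(\frac{1+iu}R\Big)\,du.
\]
Since $\alpha>\beta$, the right-hand side is bounded uniformly in $R$.
\end{proof}

\begin{ex}\label{ex:all}
Let $(D_k)_{k\geq k_1}$ be non-decreasing and unbounded, with $1\leq D_k\leq2^{k/4}$ and $D_k^{1/k}$ non-increasing. Define $p_k\in[2,4]$ by $2^{k(1/2-1/p_k)}=D_k$, and let
\[
E=\Big(\bigoplus_{k\geq k_1}\ell^{p_k}_{2^k}\Big)_{\ell^2}.
\]
This is a UMD Banach lattice of type $2$. For $j\geq k_1$ the summand with index $j$ shows that $d_{2^j}(E)\geq D_j$. On the other hand,
\[
\co_{2^j}(E)\lesssim\sup_k\min\{2^j,2^k\}^{1/2-1/p_k}=\sup_kD_k^{\min\{j/k,1\}}=D_j.
\]
By \eqref{eq:KTJ}, $d_{2^j}(E)\eqsim D_j$. The choice $D_k=k^a$, with $a>0$ and $k_1$ large, gives $\alpha(E)=a$. For $D_k=\log k$, every chaos expansion in $L^2(\Omega;E)$ is Riesz summable of every positive order, but by Theorem \ref{thm:hilbert} some of them diverge.
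\end{ex}

\begin{rem}
For a general Banach space, Theorem \ref{thm:riesz} decides whether $\alpha(E)$ is zero, positive and finite, or infinite. We do not know whether the factors $\frac12$ and $2$ in that theorem are optimal.
\end{rem}

\end{document}
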